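\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{cond}{Condition}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
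\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\Sig}{\bm\Sigma}\newcommand{\Th}{\bm\Theta}\newcommand{\Gam}{\bm\Gamma}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\dg}{\operatorname{dg}}
\newcommand{\lmin}{\lambda_{\min}}\newcommand{\ep}{\epsilon}

\begin{document}
\title{Universality for the Largest Eigenvalue of Singular F Type Matrices under Every Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bA_p=\Sig_2^{1/2}\bY\bY^*\Sig_2^{1/2}$ and $\bB_p=\Sig_1^{1/2}\bX\bX^*\Sig_1^{1/2}$, where $\bY$ is $p\times m$, $\bX$ is $p\times n$, and all entries are independent and standardized with bounded moments. For $p\ge m$ we prove that the largest root of $\det(\lambda\bA_p-\bB_p)=0$ has asymptotically the same law as for Gaussian data, uniformly over all positive definite $\Sig_1$ and $\Sig_2$. The limit is the Tracy-Widom law if and only if an explicit effective dimension diverges, and we construct all the other limits. Behind these results is a universality theorem for the smallest eigenvalue of $\bY^*\bK\bY$ that holds uniformly in $p\ge m$ and in the positive definite matrix $\bK$.

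{\small\bf KEY WORDS}: Tracy-Widom distribution, universality, F matrix, smallest eigenvalue, power function.
\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis compare two sample covariance matrices through the roots of a determinantal equation. In current applications the number of variables often exceeds the size of one or both samples, and the classical distribution theory of these roots is then unavailable. Random matrix theory provides a substitute; see \cite{BS}.

We consider
\begin{equation}\label{model}
\bA_p=\Sig_2^{1/2}\bY\bY^*\Sig_2^{1/2},\qquad \bB_p=\Sig_1^{1/2}\bX\bX^*\Sig_1^{1/2},
\end{equation}
where the $p\times m$ matrix $\bY$ and the $p\times n$ matrix $\bX$ have independent standardized entries. The largest root $\lambda_1$ of
\begin{equation}\label{pencil}
\det(\lambda\bA_p-\bB_p)=0
\end{equation}
is Roy's statistic for testing $\Sig_1=\Sig_2$. We do not divide by the sample sizes in \eqref{model}, since this only rescales the roots.

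The laws of Tracy and Widom \cite{TW94,TW96} entered statistics with Johnstone's theorem on Wishart matrices \cite{J01}. That theorem has been extended to general populations in \cite{EK,BPZ,LS,KY,FJ}, and recently to observations with dependent coordinates in \cite{CL,MYZ,NL}. These extensions assume a bounded population covariance and a regular spectral edge. For the largest eigenvalue of a sample covariance matrix some such assumption is unavoidable, because of the phase transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}.

For \eqref{pencil} with $\Sig_1=\Sig_2$, Johnstone \cite{J08} obtained the Tracy-Widom limit for Gaussian data with $p<m$. Han, Pan and Zhang \cite{HPZ} proved universality. They also treated the singular case $\lim p/m>1$ under a third moment condition; see \cite{HPY} for an extension. Under alternatives, the case $\lim p/m<1$ again has a phase transition, beyond which the fluctuations of $\lambda_1$ depend on the fourth moments of the entries \cite{DJO,WY}. In the singular case, \cite[Section 3.2.2]{HPZ} studied the power by simulation and reported that a spiked F matrix was hard to produce. To our knowledge the non-null distribution in this case has remained unknown.

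In this paper we determine it for every alternative. When $p\ge m$, the law of $\lambda_1$ is universal with \emph{no assumption} on $\Sig_1$ and $\Sig_2$. They need not commute, and their norms and condition numbers are arbitrary. A single number $N_p$, computed from the eigenvalues of $\Sig_2^{-1}\Sig_1$, decides the form of the limit: it is Tracy-Widom exactly when $N_p\to\infty$. In particular, if $\lim p/m>1$, then $o(p)$ spikes of any strength cause no phase transition.

We deduce this from a theorem on the smallest eigenvalue of the Gram matrix $\bY^*\bK\bY$, for which there is a separate literature. For $\bK=\bI$, universality was proved by Tao and Vu \cite{TV} at the hard edge, where $p-m$ is bounded, and by Feldheim and Sodin \cite{FS} when $\liminf p/m>1$. Regular soft edges with bounded $\bK$ and $p\asymp m$ are covered by \cite{KY}. Hachem, Hardy and Najim \cite{HHN} treated both kinds of edge for complex Gaussian entries and well-conditioned $\bK$, and noted that this soft edge is then automatically regular. For square matrices and arbitrary $\bK$, H\"aggblom \cite{Ha} studied the far lower tail. Our Theorem \ref{t2} concerns the whole distribution, for all $\bK$ and all $p\ge m$ at once.

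We now outline the proof. Conditioning on one sample is the strategy of \cite{HPZ}, but we condition on $\bX$ rather than $\bY$. This turns $1/\lambda_1$ into the smallest eigenvalue of a Gram matrix. That eigenvalue exceeds $c>0$ exactly when $c^{-1}\bY\bY^*-\bK^{-1}$ has $m$ positive eigenvalues. We add the columns of $\bY$ one at a time and follow the spectral gap of this matrix until it nearly closes. The key lemma controls the evolution with errors that depend only on the effective dimension and the number of columns still to come. No factor of $\log m$ is lost, which matters because the effective dimension may grow arbitrarily slowly. If it diverges, we identify the last stage of the evolution by the characterization of the Airy line ensemble due to Huang and Zhang \cite{HZ}. If it is bounded, only the last few columns matter and a central limit theorem applies to them, as in \cite{TV}. Following a resolvent along characteristics is an idea from \cite{HL,AH}; it is combined with \cite{HZ} for other discrete chains in \cite{HXX}. Column-by-column arguments giving dimension-free first order bounds appear in \cite{SV,CM}.

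The paper proceeds as follows. Section 2 states the results and Section 3 applies them to testing. Sections 4--6 prove the theorem on Gram matrices. Section 7 proves the theorem on F type matrices.

\section{The main results}

We set $\beta=1$ when all matrices are real and $\beta=2$ in the complex case. The Tracy-Widom distribution function is denoted by $F_\beta$.

\begin{cond}\label{c1}
The entries $Z$ of $\bX$ and $\bY$ are jointly independent, with $\E Z=0$, $\E|Z|^2=1$ and $\E|Z|^q\le \mathsf m_q$ for all $q$, where the $\mathsf m_q$ are fixed. If $\beta=2$, then also $\E Z^2=0$.
\end{cond}
\begin{cond}\label{c2}
$\Sig_1$ and $\Sig_2$ are deterministic and positive definite.
\end{cond}
\begin{cond}\label{c3}
As $p\to\infty$ we have $m\to\infty$ and, for a fixed $\ep>0$,
$$m\le p\le(1-\ep)(m+n),\qquad n\le p/\ep .$$
\end{cond}
A superscript $0$ indicates that the entries are standard real or complex Gaussian variables. If \eqref{pencil} has no largest root we put $\lambda_1=\infty$; this event has probability $o(1)$.

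Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\Sig_2^{-1}\Sig_1$. For $\gamma>0$ set $\vartheta_i=(1+\gamma\ell_i)^{-1}$ and
$$
\phi=\sum_i\vartheta_i,\qquad a=n-p+\phi,\qquad b=\sum_i\vartheta_i(1-\vartheta_i),\qquad N(\gamma)=\sum_i\vartheta_i^2(1-\vartheta_i)+\frac{b^2}a .
$$
On the interval where $a>0$, differentiation gives
\begin{equation}\label{mono}
\gamma\frac{d}{d\gamma}\Big(\phi-\frac{ab}{a+b}\Big)=-\frac{2a^2N(\gamma)}{(a+b)^2}.
\end{equation}
The expression in brackets therefore decreases from $p$ to $(p-n)_+$, and equals $m-\frac12$ at exactly one point $\gamma_p$. Let $a_p,b_p,N_p$ be the values of $a,b,N$ at $\gamma_p$, and define
\begin{equation}\label{const}
\mu_p=\frac{a_p+b_p}{\gamma_pb_p},\qquad \sigma_p=\frac{\mu_pN_p^{1/3}}{b_p},\qquad \rho_p=\frac{a_pb_p}{a_p+b_p}.
\end{equation}

\begin{thm}\label{t1}
Assume Conditions \ref{c1}--\ref{c3}.
\begin{itemize}
\item[(i)] We have
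$$\lim_{p\to\infty}\ \sup_{\Sig_1,\Sig_2}\ \sup_{x}\big|\PP(\lambda_1\le x)-\PP(\lambda_1^0\le x)\big|=0 .$$
\item[(ii)] If $N_p\to\infty$, then $(\lambda_1-\mu_p)/\sigma_p$ converges in distribution to $F_\beta$.
\item[(iii)] If $N_p$ is bounded, then every subsequence has a further subsequence along which $\rho_p(1-\mu_p/\lambda_1)$ converges to one of the laws $F_{\beta,\nu}$ of Theorem \ref{t2}. In this case no centering and scaling of $\lambda_1$ has the limit $F_\beta$.
\end{itemize}
\end{thm}

We turn to Gram matrices. Let $p\ge m$ and let $\bK$ be a deterministic positive definite $p\times p$ matrix with eigenvalues $\kappa_i$. Choose $\omega>0$ so that the numbers $\theta_i=\omega\kappa_i/(1+\omega\kappa_i)$ satisfy
\begin{equation}\label{norm}
\sum_i\theta_i^2=m-\tfrac12 .
\end{equation}
Define
$$
\nu_m=\sum_i\theta_i^2(1-\theta_i)\delta_{\theta_i},\qquad N=\nu_m([0,1]),\qquad
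\chi=\sum_i\theta_i-m+\tfrac12-\omega\lmin(\bY^*\bK\bY).
$$
We always have $N\ge1/8$, by \eqref{norm} and the inequality
\begin{equation}\label{elem}
\min\{\theta^2,1-\theta^2\}\le4\theta^2(1-\theta),\qquad 0\le\theta\le1 .
\end{equation}

\begin{thm}\label{t2}
Let $\bY$ satisfy Condition \ref{c1} and let $m\to\infty$.
\begin{itemize}
\item[(i)] We have
$$\sup_{p\ge m}\ \sup_{\bK}\ \sup_x\big|\PP(\lmin(\bY^*\bK\bY)\le x)-\PP(\lmin(\bY^{0*}\bK\bY^0)\le x)\big|\to0 .$$
\item[(ii)] If $N\to\infty$, then $\chi/N^{1/3}$ converges in distribution to $F_\beta$.
\item[(iii)] If $\nu_m$ converges weakly to a finite measure $\nu$ on $[0,1]$, then $\chi$ converges in distribution. The limiting distribution function $F_{\beta,\nu}$ depends only on $\beta$ and $\nu$, is continuous, and satisfies $1-F_{\beta,\nu}(x)\le Ce^{-x^2/C}$ for $x>0$, with $C=C(\nu)$.
\end{itemize}
Parts (ii) and (iii) remain true if \eqref{norm} holds only up to an error $o(N^{2/3})$.
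\end{thm}

Part (i) follows from (ii) and (iii). Indeed, every sequence of pairs $(p,\bK)$ has a subsequence covered by one of them, and convergence to a continuous distribution function is uniform.

\begin{rmk}
For $\Sig_1=\Sig_2$, Theorem \ref{t1} gives the singular case of \cite[Theorem 2.1]{HPZ} without moment matching, and also covers $p/m\to1$ from above. The laws $F_{\beta,\nu}$ are constructed in Section 5. They include the hard edge laws, for which $\nu$ is a multiple of $\delta_1$, and the normal law, for which $\nu=\frac12\delta_0$. Our proofs use compactness and give no rate of convergence.
\end{rmk}

\begin{rmk}
Theorem \ref{t1}(i) is false if $\lim p/m\in(0,1)$ and $n\asymp p$. Take $\beta=1$, $\bY=\bY^0$, $\Sig_2=\bI$ and $\Sig_1=\mathrm{diag}(\ell,1,\dots,1)$. As $\ell\to\infty$, the ratio $\lambda_1/\ell$ tends to $\sum_jX_{1j}^2$ divided by an independent chi-square variable with $m-p+1$ degrees of freedom. The logarithm of this limit is asymptotically normal. Its variance is $2/(m-p)+2/n$ for Gaussian $\bX$, but $2/(m-p)$ for random signs.
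\end{rmk}

\section{Application}

\subsection{Equality of two covariance matrices}

By Theorem \ref{t1}(i), any test of $\Sig_1=\Sig_2$ that rejects for large $\lambda_1$ has asymptotically its normal-theory power function, uniformly over all alternatives. The Tracy-Widom approximation needs only a local condition on the population roots.

\begin{cor}
Suppose that $\ell_{p-m-k}\le C\ell_{p-m+k}$ for some $k\to\infty$ with $k<\min\{m,p-m\}$. Then $N_p\to\infty$, whatever the other $\ell_i$ are.
\end{cor}
\begin{proof}
Suppose that $N_p$ is bounded along a subsequence. At $\gamma_p$ we have $\sum\vartheta_i^2=m-\frac12-b_p^2/(a_p+b_p)=m+O(1)$. By \eqref{elem}, the increasing sequence $\vartheta_i^2$ crosses $1/2$ at an index $p-m+O(1)$. The assumption then gives $\gamma_p\ell_i\asymp1$ for $|i-p+m|\le k$. Hence $N_p$ is at least of order $k$, a contradiction.
\end{proof}

\subsection{Power}

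Let $\gamma_*,b_*,N_*,\mu_*,\sigma_*$ be the constants of Section 2 when all $\ell_i=1$. Let $F_\beta(f_\alpha)=1-\alpha$, and reject when $\lambda_1>\mu_*+\sigma_*f_\alpha$.

\begin{cor}
Assume Conditions \ref{c1}--\ref{c3} and $1<\lim p/m<\infty$. If $\Sig_1-\Sig_2$ has rank $k=o(p^{2/3})$, then the power is $1-F_\beta(f_\alpha-\Delta)+o(1)$, where
$$\Delta=N_*^{-1/3}\sum_i\Big(\frac1{1+\gamma_*}-\frac1{1+\gamma_*\ell_i}\Big).$$
In particular, if $k=o(p^{1/3})$, the power tends to $\alpha$ however strong the alternative is.
\end{cor}
\begin{proof}
Under the null hypothesis $p\vartheta_i^2\le m-\frac12\le p\vartheta_i$, so $\gamma_*\asymp1$ and $b_*\asymp N_*\asymp p$. Changing $k$ of the $\ell_i$ changes $\phi$ and its derivatives by $O(k)$ near $\gamma_*$. By \eqref{mono}, $\gamma_p-\gamma_*=O(k/p)$, and so $N_p\asymp p$ and $\sigma_p/\sigma_*=1+O(k/p)$. The function $\log\{a/(\gamma(\phi-m+\frac12))\}$ is stationary at $\gamma_p$, where it equals $\log\mu_p$. At the null values its partial derivative in $\phi$ is $-1/b_*$. Therefore
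$$\log(\mu_p/\mu_*)=N_*^{1/3}\Delta/b_*+O(k^2/p^2).$$
Thus $(\mu_p-\mu_*)/\sigma_p=\Delta+o(1)$, and Theorem \ref{t1}(ii) applies. Finally, $|\Delta|\le kN_*^{-1/3}$.
\end{proof}

This explains the difficulty reported in \cite{HPZ}: one spike moves the center of $\lambda_1$ by $O(1/p)$, regardless of its size.

\section{Proof of Part (ii) of Theorem \ref{t2}}

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q(\PP)$ norms. The vector of diagonal entries of $\bA$ is $\dg\bA$, and $\succ$, $\succeq$ denote the order of Hermitian matrices. Constants $C,C_q$ may change from line to line. A vector $\by$ satisfying Condition \ref{c1} obeys
\begin{equation}\label{quad}
\|\by^*\bA\by-\tr\bA\|_q\le C_q\|\bA\|_F
\end{equation}
for deterministic $\bA$ \cite[Lemma B.26]{BS}.

For a Hermitian matrix $\bT\succ-\bI$, let $\theta_i<1$ be the eigenvalues of $\bT(\bI+\bT)^{-1}$, and let $\nu_{\bT}$ be the positive measure $\sum\theta_i^2(1-\theta_i)\delta_{\theta_i}$. Direct calculation gives
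\begin{equation}\label{prof}
\tr\frac{(1+u)\bT}{\bI+(1+u)\bT}=\sum_i\theta_i+u\sum_i\theta_i(1-\theta_i)-u^2\int\frac{\nu_{\bT}(d\theta)}{1+\theta u}.
\end{equation}
In Sections 4--6 we rescale $\bK$ so that the constant $\omega$ in \eqref{norm} is $1$. Then $\nu_m=\nu_{\bK}$.

\subsection{A key lemma}

Let $\by_1,\by_2,\dots$ be the columns of $\bY$, continued by independent Gaussian columns. For a deterministic Hermitian $\bM_0$ and $c>0$, put
$$
\bM_k=\bM_0+\frac1c\sum_{l\le k}\by_l\by_l^*,\quad \bR_k(z)=(z-\bM_k)^{-1},\quad g_k(z)=\tr\bR_k(z)-c,\quad \psi_k(z)=zg_k(z).
$$
In this subsection $J>0$ and $N\ge1$ are any real numbers such that $f(u)=\psi_0(e^u)-J$ is analytic and satisfies
\begin{equation}\label{hyp}
|f(u)|\le N|u|^2+N^{1/3}\qquad\text{for }|u|\le1/4 .
\end{equation}
We label the $k$th stage by $j=J-k$, so that $j$ decreases. Define
$$
z_j(u)=e^u\frac{j+f(u)}{J+f(u)},\qquad \delta_j(u)=\psi_k(z_j(u))-j-f(u),
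$$
$$
r_j=\ep_0\Big\{1-\Big(1+\frac jN\Big)^{-1/8}\Big\},\qquad \Lambda_j=\frac{j^{3/2}}N\Big(1+\frac jN\Big)^{-9/8}.
$$
Let $|u|_1=|\Re u|+|\Im u|$ and $\cD(r)=\{u:|u|_1\le r\}$.

\begin{lem}\label{key}
There are absolute constants $\ep_0,L_0>0$ with the following property. For each $j=J-k>0$ with $\Lambda_j\ge L_0$ there is an event $\Omega_j$, determined by $\by_1,\dots,\by_k$ and decreasing in $k$, with $\PP(\Omega_j^c)\le C_q\Lambda_j^{-q}$ for all $q$, on which:
\begin{itemize}
\item[(a)] $\bM_k$ has no eigenvalue in $z_j(\cD(r_j))$, and it has exactly $k$ more eigenvalues above $z_j(0)$ than $\bM_0$ has above $1$;
\item[(b)] $|\delta_j(u)|\le\sqrt j$ and $|\dg\bR_k(z_j(u))|\le C\sqrt J$ for $u\in\cD(r_j)$.
\end{itemize}
Moreover,
\begin{equation}\label{sharp}
\Big\|1_{\Omega_j}\sup_{\cD(r_j/4)}|\delta_j|\Big\|_q\le C_q\big\{N/j+(N/j)^{1/4}\big\}.
\end{equation}
The constants depend only on $q$ and the moment bounds.
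\end{lem}

\begin{proof}
\emph{Step 1: preliminaries.} We have $r_j\asymp\ep_0\min\{1,j/N\}$. The derivative $dr_j/dj=\ep_0\Lambda_jj^{-3/2}/8$ is decreasing, $\Lambda_jj^{-3/8}$ is increasing, and
\begin{equation}\label{Lam}
C^{-1}\min\{j^{3/2}/N,\ j^{3/8}\}\le\Lambda_j\le\min\{j^{3/2}/N,\ j^{1/2}\}.
\end{equation}
Cauchy's estimate gives $|f'(u)|\le C(N|u|+N^{2/3})$ for $|u|\le1/16$. We fix $\ep_0$ small and then $L_0$ large, so that $|f|+|f'|\le j/500$ on $\cD(2r_j)$. There $x_j=\log z_j$ satisfies $|x_j'-1|\le1/100$. It is therefore univalent, and it is real on the real axis.

At stage $j$ we regard $\bR=\bR_k(z)$, $\Th=z\bR$ and $\psi=\psi_k$ as functions of $x=\log z$, and their primes denote derivatives in $x$. From $\Th'=\Th-\Th^2$ we obtain the identities
\begin{equation}\label{ids}
\tr\Th^2=\psi-\psi',\qquad 6\tr(\Th')^2=\psi'-\psi''',\qquad z\bR^2=-\bR'.
\end{equation}
Put $\bd_j(u)=\dg\bR_k(z_j(u))$ and
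$$\Phi_j=\big(\delta_j/\sqrt j,\ (\bd_j-\bd_J)/\sqrt J\big).$$
Call stage $j$ \emph{good} if $\bR_k\circ z_j$ is analytic and $|\Phi_j|\le1$ on $\cD(r_j)$. Stage $J$ is good because $\Phi_J=0$. For real $\lambda$ and $|\Im x|\le1$ we have
\begin{equation}\label{cplx}
|e^x-\lambda|\ge\tfrac12|e^{\Re x}-\lambda| .
\end{equation}
With the first identity in \eqref{ids}, this gives $|\bd_J|\le\|\bR_0\|_F\le C\sqrt J$ on $\cD(2r_J)$. So (b) holds at a good stage.

\emph{Step 2: bounds at a good stage.} Let $d_0=10^{-4}j^{-1/2}$, which is less than $r_j/3$ for large $L_0$. Put
$$
h_j=1+\sqrt j\,(r_j-|u|_1)_+,\qquad P_j=N|u|+N^{2/3}+\frac j{h_j},\qquad V_j=N+\frac{N^2}j+\frac{j^2}{h_j^3}.
$$
Note that $P_j\le C\min\{j,V_j\}$ and $V_j\le Cj^2$. We claim that if stage $j$ is good, then at $x=x_j(u)$, for all $u$ in the larger set $\cD(r_j+3d_0)$,
\begin{equation}\label{apr}
\|\Th\|_F^2\le Cj,\qquad \|\Th'\|_F^2\le CV_j,\qquad |\psi'|\le CP_j,\qquad |\dg(z\bR^*\bR)|\le C\sqrt{Jj}/h_j .
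\end{equation}

First let $u$ be real, with $d=r_j-|u|\ge d_0$. The set $x_j(\cD(r_j))$ contains the disc of radius $d/2$ about $x$. By Cauchy's estimate, the $l$th derivative in $x$ of $\delta_j$ is $O(\sqrt j/d^l)$, and the first derivative of $\bd_j$ is $O(\sqrt J/d)$. The first derivative of $f\circ x_j^{-1}$ is $O(Nr_j)$ on $x_j(\cD(2r_j))$, so its third derivative at $x$ is $O(N/r_j)$. Since $\Th$ is Hermitian here, \eqref{ids} gives \eqref{apr}. It also gives $\|\Th\|^2\le2j+2\sqrt j/d$, so that $d_0\|\Th\|\le1/50$.

Each eigenvalue $\theta(x)$ of $\Th$ satisfies
$$
\theta(x+t)=\frac{e^t\theta(x)}{1+(e^t-1)\theta(x)},\qquad 1-\theta(x+t)=\frac{1-\theta(x)}{1+(e^t-1)\theta(x)}.
$$
Hence $|\theta|$ and $|1-\theta|$ change by a factor of at most $2$ for $|t|\le5d_0$. This extends the three matrix bounds in \eqref{apr} to all real $u$ with $|u|\le r_j+3d_0$. For complex $u$ we have $\Re x_j(u)=x_j(u')$ for a real $u'$ with $|u'|\le|u|_1$, so these bounds follow from \eqref{cplx}.

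The bound on $\psi'$ is Cauchy's estimate when $r_j-|u|_1\ge d_0$. Otherwise $P_j\asymp j$. In that case we integrate $(e^{-x}\psi)'=-e^{-x}\tr\Th^2$ to get $\psi=O(j)$, and use \eqref{ids}. This proves the claim. Integrating \eqref{apr} also gives $|\Phi_j|\le C$ and $\Re\psi\ge j/2$ on $\cD(r_j+3d_0)$.

\emph{Step 3: adding one column.} Let stage $j$ be good, let $u\in\cD(r_j+2d_0)$, and put $A=j+f(u)$. Then $z_{j-1}(u)=(1-1/A)z_j(u)$. The segment from $x_j(u)$ to $x_{j-1}(u)$ has length at most $2/j$, so \eqref{apr} holds along it. From now on $z,\bR,\Th,\psi$ are evaluated at $x_{j-1}(u)$. With $\by=\by_{k+1}$ and $\xi=\by^*\Th\by-\tr\Th$, the Sherman-Morrison formula gives
\begin{equation}\label{SM}
\bR_{k+1}=\bR-\frac{z\bR\by\by^*\bR}{\psi+\xi},\qquad \psi_{k+1}=\psi-1+\frac{\psi'+\xi'}{\psi+\xi}.
\end{equation}
Conditionally on the earlier columns, \eqref{quad}, \eqref{apr} and Minkowski's inequality give, for $q\ge2$,
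$$
\|\xi\|_q\le C_q\sqrt j,\qquad \|\xi'\|_q\le C_q\sqrt{V_j},\qquad \big\||\dg(z\bR\by\by^*\bR)|\big\|_q\le C_q\sqrt{Jj}/h_j .
$$
Call the step \emph{regular} if these three quantities have modulus at most $j/4$, $j^{3/2}$ and $j\sqrt J$, respectively, throughout $\cD(r_j+d_0)$. They are analytic in $u$. The sub-mean value inequality on discs of radius $d_0/2$ therefore shows that the step is irregular with probability at most $C_qj^{1-q/2}$.

Suppose that the step is regular. By \eqref{SM}, $\bR_{k+1}\circ z_{j-1}$ is analytic and $|\Phi_{j-1}|\le C$ on $\cD(r_j+d_0)$. Hence
\begin{equation}\label{lip}
\Phi_{j-1}\text{ is $C\sqrt j$-Lipschitz on }\cD(r_j).
\end{equation}
At $u=0$ we have $\det(z-\bM_{k+1})/\det(z-\bM_k)=-(\psi+\xi)/(cz)<0$. By interlacing, $\bM_{k+1}$ has exactly one more eigenvalue above $z_{j-1}(0)$ than $\bM_k$. Also, $\bM_k$ has no eigenvalue in $[z_{j-1}(0),z_j(0)]$. Thus the count in (a) propagates.

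We next expand the increments. By \eqref{ids}, $|\psi''|\le|\psi'|+2\|\Th\|_F\|\Th'\|_F\le C\sqrt{jV_j}$. Therefore
$$\psi_k(z_j(u))=\psi+\psi'/A+O(V_j^{1/2}j^{-3/2}),\qquad \psi=A+\delta_j+O(1).$$
Substituting in \eqref{SM}, we get
\begin{equation}\label{inc1}
\delta_{j-1}-\delta_j=\Big(\frac{\xi'}\psi-\frac{\psi'\xi}{\psi^2}\Big)+O\Big(\frac{P_j|\delta_j|}{j^2}\Big)+O\Big(\frac{V_j^{1/2}}{j^{3/2}}+\frac{|\xi\xi'|}{j^2}+\frac{P_j|\xi|^2}{j^3}\Big).
\end{equation}
The first term has conditional mean zero and $L^q$ norm $O(V_j^{1/2}/j)$. The last has $L^q$ norm $O(V_j^{1/2}j^{-3/2})$.

Similarly, the resolvent identity gives
$$\bR-\bR_k(z_j)=\frac{z\bR^2}{A-1}\Big(\bI-\frac{\Th(x_j)}A\Big),\qquad \Big\|\frac{\Th(x_j)}A\Big\|\le Cj^{-1/2}.$$
All these matrices are functions of $\bM_k$, and $\psi+\xi=A-1+O(\sqrt j+|\xi|)$. Hence
\begin{equation}\label{inc2}
\bd_{j-1}-\bd_j=\frac{z}{A-1}\dg\big(\bR(\bI-\by\by^*)\bR\big)+\text{remainder}.
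\end{equation}
The first term has conditional mean zero and $L^q$ norm $O(\sqrt{J/j}/h_j)$. The remainder has $L^q$ norm $O(\sqrt J/(jh_j))$.

\emph{Step 4: summation.} Let $\Omega_j$ be the event that stages $J,\dots,j$ are good and the steps between them are regular. Define $\Omega_j^+$ in the same way, but without requiring stage $j$ itself to be good. Then (a) and (b) hold on $\Omega_j$.

Fix $j$ and $u\in\cD(r_j)$. At an earlier stage $i>j$, concavity of $r$ gives $h_i\ge C^{-1}(1+(i-j)\Lambda_i/i)$, and $\Lambda_i\ge\Lambda_j(i/j)^{3/8}$. Splitting the sum at $i=2j$, we find
$$
\sum_{i>j}i^{-\alpha_1}h_i^{-\alpha_2}\le Cj^{1-\alpha_1}\frac{\log\Lambda_j}{\Lambda_j}\qquad\text{for }(\alpha_1,\alpha_2)=(1,1),\ (0,3),\ (\tfrac12,\tfrac32).
$$
The part $i>2j$ converges because $\alpha_1+3\alpha_2/8>1$ in each case. Together with \eqref{Lam}, this gives $\sum_{i>j}P_i/i^2\le C$ and
$$
S_j:=\Big(\sum_{i>j}\frac{V_i}{i^2}\Big)^{1/2}+\sum_{i>j}\frac{V_i^{1/2}}{i^{3/2}}\le C\sqrt j\,\Lambda_j^{-1/4}.
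$$
Multiplied by $1_{\Omega_i}$, the centered terms of \eqref{inc1} and \eqref{inc2} at stage $i$ are martingale differences. Burkholder's inequality, whose constant in a Hilbert space is dimension free, and the discrete Gronwall inequality yield
\begin{equation}\label{max}
\Big\|\max_{i\ge j}1_{\Omega_i^+}|\delta_i(u)|\Big\|_q\le C_qS_j,\qquad \Big\|\max_{i\ge j}1_{\Omega_i^+}|\Phi_i(u)|\Big\|_q\le C_q\Lambda_j^{-1/4}.
\end{equation}
If $u\in\cD(r_j/2)$, then $h_i\ge\sqrt i\,r_i/2$, and so $V_i\le C(N+N^2/i+\sqrt i)$. In this case $S_j\le C\{N/j+(N/j)^{1/4}\}$. The sub-mean value inequality now gives \eqref{sharp}.

\emph{Step 5: the probability of $\Omega_j$.} Consider the stages $i\in[j',2j')$, where $j'=2^lj$. Take a square grid in $\cD(r_{2j'})$ whose mesh is a small multiple of $j'^{-1/2}$. By \eqref{Lam} it has at most $C\Lambda_{j'}^3$ points. Suppose that $\Omega_i^+$ holds but stage $i$ is not good. Rounding coordinates toward zero and using \eqref{lip}, we find a grid point $u\in\cD(r_i)$ with $|\Phi_i(u)|\ge1/2$.

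For each grid point, apply \eqref{max} at the smallest $i\in[j',2j')$ with $u\in\cD(r_i)$. The probability of such a failure in this range is then at most $C_q\Lambda_{j'}^{3-q/4}$, which is geometrically summable over $l\ge0$. Irregular steps contribute at most $C_qj^{2-q/2}$ in total. Since $q$ is arbitrary, the proof is complete.
\end{proof}

\subsection{The Tracy-Widom limit}

An analytic map from the upper half plane to its closure is called particle-generated if the measure in its Nevanlinna representation is a locally finite sum of unit masses. We extend such maps by reflection. The following is a special case of \cite[Theorem 1.15]{HZ}.

\begin{lem}[Huang and Zhang]\label{HZ}
Let $(H_t)_{t\in\mathbb R}$ be random particle-generated functions, continuous in $t$ for locally uniform convergence. Assume the following.
\begin{itemize}
\item[(a)] For nonreal $w,w'$ there are continuous martingales $Z_t(w)$ with
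$$dH_t=dZ_t+\Big(\frac{2-\beta}{2\beta}H_t''+H_tH_t'-\frac12\Big)dt,$$
$$d\langle Z(w),Z(w')\rangle_t=\frac2\beta\,\partial_w\partial_{w'}\frac{H_t(w)-H_t(w')}{w-w'}\,dt .$$
\item[(b)] There is a tight family $(K_t)$ of positive random variables such that all poles of $H_t$ are at most $K_t$, and $|H_t(w)-\sqrt w|\le K_t(\Im\sqrt w)^{1/2}/\Im w$ whenever $\Im w\ge K_t$.
\end{itemize}
Then the poles form the Airy$_\beta$ line ensemble. In particular, the largest pole of $H_0$ has distribution $F_\beta$.
\end{lem}

\begin{proof}[Proof of part (ii) of Theorem \ref{t2}]
Fix $x\in\mathbb R$ and put $\sigma=N^{1/3}$, $c=\sum\theta_i-m+\frac12-\sigma x$ and $\bM_0=-\bK^{-1}$. Since $\sum\theta_i^2=m+o(\sigma^2)$, we have $c>0$ and $\sigma^3\le2m$ for large $m$. By congruence,
\begin{equation}\label{event}
\chi<\sigma x\iff\bY^*\bK\bY\succ c\iff\bM_m\text{ has $m$ positive eigenvalues}.
\end{equation}
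By \eqref{prof},
\begin{equation}\label{psi0}
\psi_0(1+u)=m+\sigma x-\tfrac12+o(\sigma^2)u-u^2\int\frac{\nu_m(d\theta)}{1+\theta u}.
\end{equation}
For $k=m+\sigma^2t$ define
$$
\widetilde H_t(w)=\frac\sigma m\,g_k\Big(\frac{m-k+\sigma(x-w)}m\Big)-\sigma,\qquad H_t(w)=\widetilde H_t\Big(w-\frac{t^2}4\Big)-\frac t2,
$$
and interpolate linearly in $t$. Up to a real constant, $\widetilde H_t$ is the trace of
$$\cR(w)=\big(x+(m-k-m\bM_k)/\sigma-w\big)^{-1}.$$
We show that every limit point of $H$ satisfies the assumptions of Lemma \ref{HZ}.

\emph{Step 1: estimates in the gap.} Fix $t_*\in\mathbb R$ and put
$$\omega_*=1-\frac{t_*}{2\sigma},\qquad z_*=\omega_*+\frac{g_0(\omega_*)}{g_0'(\omega_*)},\qquad J=(\omega_*-z_*)g_0(\omega_*).$$
By \eqref{psi0}, $z_*=O(\sigma^2/m)$ and $J=m+\sigma^2(t_*+o(1))$. We apply Lemma \ref{key} to the matrices $(\bM_k-z_*)/(\omega_*-z_*)$, with $c$ replaced by $(\omega_*-z_*)c$. For them
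$$f(u)=(\omega-z_*)g_0(\omega)-J,\qquad \omega=z_*+(\omega_*-z_*)e^u .$$
Here $f(0)=f'(0)=0$, and $|f|\le N$ on $|u|\le1/4$ for large $m$. By Schwarz's lemma, \eqref{hyp} holds with $16N$ in place of $N$.

In the original coordinates the point $z_j(u)$ is $z=\omega-k/g_0(\omega)$, and
$$g_k(z)=g_0(\omega)\Big(1+\frac{\delta_j}{j+f}\Big).$$
Let $\tau=t_*-t>0$. Then $j/\sigma^2\to\tau$, $\Lambda_j\to\tau^{3/2}/16$ and $\sigma r_j\to\ep_0\tau/128$. For $u\in\cD(r_j)$ write $\omega=1-v/\sigma$, so that $v=t_*/2-\sigma u+o(1)$. From \eqref{psi0},
$$\frac\sigma m\,g_0(\omega)-\sigma=v+o(1),\qquad mz=m-k+\sigma(x-v^2+tv+o(1)).$$
So $z$ corresponds to the argument $w=(\tau/2-\sigma u)^2+o(1)$ of $H_t$, and
\begin{equation}\label{Hd}
H_t(w)=\sqrt w+(1+o(1))\frac{\delta_j(u)}{\sigma\tau}+o(1).
\end{equation}
These errors are uniform for $t$ in compact subsets of $(-\infty,t_*)$. For an absolute $\ep_1>0$ and large $m$, the image of $\cD(r_j/4)$ contains
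$$U_\tau=\{w:|\sqrt w-\tau/2|\le\ep_1\tau\}.$$
By \eqref{sharp} and Markov's inequality, for every $t$ and every large $\tau$,
\begin{equation}\label{gap}
\limsup_{m\to\infty}\PP\Big(\sup_{U_\tau}|H_t-\sqrt w|>\tau^{-15/8}\Big)\le C_q\tau^{-q},
\end{equation}
with $C_q$ independent of $t$. On $\Omega_j$, moreover, $H_t$ has no pole in $U_\tau$ and exactly $k$ poles to its left.

\emph{Step 2: tightness and assumption (a).} Fix $S$, take $\tau$ large and $t_*=S+\tau$. Stop the process when $\Omega_{J-k}$ first fails. This happens before time $S$ with probability at most $C_q\tau^{-q}$. Until then, for $|t|\le S$, Lemma \ref{key}(b) and \eqref{Hd} give $|H_t(w_*)|\le C\tau$ at a point $w_*$ with $\Im w_*\asymp|w_*|\asymp\tau^2$. The Nevanlinna representation then gives
\begin{equation}\label{loc}
|H_t(w)|\le C\tau^C\quad\text{on each compact subset of }\mathbb C\setminus\mathbb R .
\end{equation}
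Hence $\|\cR\|_F^2=\Im\widetilde H_t/\Im w=O(1)$ on such sets. In addition, $\cR^*\cR$ is bounded there by a multiple of $\Im\cR(w_*-t^2/4)$. Since $\cR=(\sigma/m)\bR_k$, Lemma \ref{key}(b) gives
\begin{equation}\label{deloc}
|\dg(\cR^*\cR)|=O(\sigma/\sqrt m)=o(1).
\end{equation}

Let $\eta=\by^*\cR\by-\tr\cR$, with $\by=\by_{k+1}$. In the present variables \eqref{SM} reads
$$\widetilde H_{t+\sigma^{-2}}(w)=\Big[\widetilde H_t-\frac{\widetilde H_t'+\eta'}{\sigma+\widetilde H_t+\eta}\Big](w+\sigma^{-1}).$$
By \eqref{quad}, $\eta$ and $\eta'$ are bounded in every $L^q$. We may therefore discard the event that $|\eta|>\sigma/2$ at one of the $O(\sigma^2)$ steps. Expanding at $w+\sigma^{-1}$, we obtain
$$
\widetilde H_{t+\sigma^{-2}}(w)-\widetilde H_t(w)=-\frac{\eta'}\sigma+\frac{(\widetilde H_t+\eta)(\widetilde H_t'+\eta')-\frac12\widetilde H_t''}{\sigma^2}+O_{L^q}(\sigma^{-3}).
$$
For functions $\bA,\bB$ of $\bM_k$, the covariance of $\by^*\bA\by$ and $\by^*\bB\by$ is $\frac2\beta\tr\bA\bB+O(\sum_i|A_{ii}B_{ii}|)$. So \eqref{deloc} gives, conditionally on the past,
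$$
\E\eta\eta'=\frac{\widetilde H_t''}\beta+o(1),\qquad \E\eta'(w)\eta'(w')=\frac2\beta\,\partial_w\partial_{w'}\frac{\widetilde H_t(w)-\widetilde H_t(w')}{w-w'}+o(1).
$$
Up to a uniformly negligible error, $\widetilde H_t(w)$ is thus a martingale with these covariances plus the time integral of $\frac{2-\beta}{2\beta}\widetilde H_t''+\widetilde H_t\widetilde H_t'$. The martingale increments are $O(1/\sigma)$ in every $L^q$.

Burkholder's inequality, Kolmogorov's criterion and Montel's theorem give tightness, with continuous limits. The stopping is removed by letting $\tau\to\infty$. By the limit theorem for martingale problems \cite[Chapter IX]{JS}, every limit satisfies (a) with local martingales. The term $-\frac12$ comes from the change from $\widetilde H$ to $H$. Since \eqref{loc} fails with probability at most $C_q\tau^{-q}$, the brackets have all moments, and the local martingales are martingales. The pole measures converge vaguely, so the limit is particle-generated.

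\emph{Step 3: assumption (b).} In this step $H$ denotes a limit point. Cover the far part of the sector $\mathcal S=\{|\arg w|\le\ep_1\}$ by sets $U_\tau$, with $\tau$ in a geometric progression. By \eqref{gap}, for every $t$ and large $W$, with probability at least $1-C_qW^{-q}$,
\begin{equation}\label{sector}
|H_t(w)-\sqrt w|\le|w|^{-15/16}\qquad\text{for all }w\in\mathcal S,\ |w|\ge W.
\end{equation}
In particular there are then no poles above $W$.

Now fix $w\notin\mathcal S$ with $\Im w\ge1$ and $|w|=W$. Then $\varrho=\Im\sqrt w\asymp\sqrt W$. For $t_0\le s\le t$ let $w_s=(\sqrt w+(t-s)/2)^2$, where $t_0=t-C\sqrt W$ is chosen so that $w_{t_0}\in\mathcal S$. Put $y_s=\Im w_s=\Im w+(t-s)\varrho$ and $\Delta_s=H_s(w_s)-\sqrt{w_s}$. By (a),
$$d\Delta_s=(dZ_s)(w_s)+\Big(\frac{2-\beta}{2\beta}H_s''(w_s)+H_s'(w_s)\Delta_s\Big)ds .$$
Stop when $y_s|\Delta_s|$ reaches $W^{1/8}$. Until then $\Im H_s\le\varrho+W^{1/8}/y_s\le2\varrho$. Using $|H_s^{(l)}|\le l!\,\Im H_s/y_s^l$, we get
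$$\int_{t_0}^s|H''|\le\frac C{y_s},\qquad \exp\int_{s'}^s|H'|\le\frac{Cy_{s'}}{y_s},$$
and the martingale part has quadratic variation at most $C/y_s^2$ up to time $s$.

Apply the exponential martingale inequality on each of the $O(\log W)$ dyadic ranges of $y_s$, and apply \eqref{sector} at time $t_0$. With probability at least $1-C_qW^{-q}$, both the martingale part and $\Delta_{t_0}$ are bounded by $CW^{1/16}/y_s$ for all $s$. Gronwall's inequality then gives $y_s|\Delta_s|\le CW^{1/16}\log W$, so the stopping does not occur.

Take a union bound over a net of local mesh $|w|^{-2}$, and use $|H_t'|\le\Im H_t/\Im w$ between its points. With probability at least $1-C_qW^{-q}$,
$$|H_t(w)-\sqrt w|\le2|w|^{1/8}/\Im w\qquad\text{for all }w\notin\mathcal S,\ |w|\ge W,\ \Im w\ge1 .$$
This bound and that in \eqref{sector} are both at most $C(\Im\sqrt w)^{1/2}/\Im w$. This proves (b).

\emph{Step 4: conclusion.} Before the limit, \eqref{event} says that the $m$th smallest pole of $H_0$ is less than $x$. By Step 1, with probability at least $1-C_q\tau^{-q}$, this pole is the largest one below $\tau^2/4$, and $U_\tau$ contains no pole. Let $m\to\infty$ along a convergent subsequence, and then let $\tau\to\infty$. By Lemma \ref{HZ}, the probability of \eqref{event} tends to $F_\beta(x)$.
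\end{proof}

\section{Proof of Part (iii) of Theorem \ref{t2}: Gaussian distribution}

We need the Gaussian limit for slightly indefinite matrices as well. The infinite random matrices in the proof are of the type classified in \cite{OV}.

\begin{lem}\label{gauss}
Let $s\to\infty$, and let $\bT=\bT_s\succ-\bI$ be deterministic, with all $\theta_i\ge-1$ in the notation of \eqref{prof}. Suppose that $\sum\theta_i^2-s\to-\frac12$ and that $\nu_{\bT}$ converges weakly to a finite measure $\nu$ on $[0,1]$. Let $\bW^0$ be a Gaussian matrix with $s$ columns. Then
$$\sum_i\theta_i(1-\theta_i)-\lmin(\bW^{0*}\bT\bW^0)$$
converges to a distribution $F_{\beta,\nu}$ on $\mathbb R$ that depends only on $\beta$ and $\nu$. If $\bT\succ0$, then $1-F_{\beta,\nu}(x)\le Ce^{-x^2/C}$ for $x>0$.
\end{lem}

\begin{proof}
Two sequences with the same $\nu$ can be interleaved, so for the first assertion it suffices to prove convergence. We may take $\bT$ diagonal, with entries $\kappa_i=\theta_i/(1-\theta_i)$. Fix $\theta_*\in(\frac12,1)$ that is not an atom of $\nu$. Call $i$ large if $\theta_i>\theta_*$, and small otherwise. Let $s_1$ be the number of large indices. With $\bg_i^*$ the rows of $\bW^0$, write
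$$\bW^{0*}\bT\bW^0-\sum_i\theta_i(1-\theta_i)=\bS+\bE+\varsigma,$$
$$\bS=\sum_{\rm large}\kappa_i\bg_i\bg_i^*,\qquad \bE=\sum_{\rm small}\kappa_i(\bg_i\bg_i^*-\bI),\qquad \varsigma=\sum_{\rm small}\kappa_i-\sum_i\theta_i(1-\theta_i).$$
The number $\varsigma$, the sums $\sum_{\rm small}\kappa_i^l$ for $l\ge2$, and the sums $\sum_{\rm large}\kappa_i^{-l}$ for $l\ge1$ all converge. Indeed, each is the $\nu_{\bT}$-integral of a bounded function that is continuous away from $\theta_*$. For the same reason
\begin{equation}\label{dd}
s_1-s=\Big(\sum_i\theta_i^2-s\Big)+\sum_{\rm large}(1-\theta_i^2)-\sum_{\rm small}\theta_i^2
\end{equation}
converges, and so eventually equals an integer $d$. The joint cumulants of the entries of $\bE$ are fixed multiples of the power sums. Hence every fixed corner of $\bE$ converges in distribution.

\emph{The matrix $\bS$.} Take the singular value decomposition of the $s_1\times s$ matrix of large rows. Let $\bU$ be its left factor, which is Haar distributed. Let $\Xi_1\le\Xi_2\le\cdots$ be the squared singular values multiplied by $s_1$, and let $\bm\Xi=\mathrm{diag}(\Xi_i)$. Put $\bQ=s_1\bU^*\mathrm{diag}(\kappa_i^{-1})_{\rm large}\bU$. Let $\bQ'$ be the Schur complement of the leading $d\times d$ block of $\bQ$ if $d>0$, and let $\bQ'=\bQ$ otherwise. Then $\bS$ has $\max\{-d,0\}$ zero eigenvalues. The reciprocals of the others are the eigenvalues of
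$$\bL=\bm\Xi^{-1/2}\bQ'\bm\Xi^{-1/2}.$$

By the hard edge limit \cite[Theorem 1]{RR}, any fixed number of the smallest $\Xi_i$ converge jointly to positive random variables. Realizing the first columns of $\bU$ by orthonormalizing Gaussian vectors, we see that the corners of $\bQ$ converge to those of
$$\bQ_\infty=\nu(\{1\})\bI+\sum_\alpha\frac{1-\theta_\alpha}{\theta_\alpha}\,\bg_\alpha\bg_\alpha^*.$$
Here the $\theta_\alpha$ are the limits of the $\theta_i$ in $(\theta_*,1)$, with multiplicity, and the $\bg_\alpha$ are independent Gaussian sequences. By \eqref{dd}, $d+\frac12\le2\nu(\{1\})+\sum_\alpha(1-\theta_\alpha^2)$. So either $\nu(\{1\})>0$ or there are more than $d$ points $\theta_\alpha$. For $d\ge0$, the leading corner of $\bQ_\infty$ of size $d+1$ is therefore almost surely positive definite. Hence the corners of $\bL$ converge, and the limit of $L_{11}$ is positive if $d\ge0$.

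To bound the rest of $\bL$, reduce the shorter dimension of the Gaussian matrix by $l$. By interlacing, $\sum_{i>l}\Xi_i^{-1}$ is at most $s_1^{-1}$ times the trace of the resulting inverse Wishart matrix. Its diagonal entries are bounded multiples of inverse chi-square variables with more than $l$ degrees of freedom. Also $\|Q_{ii}\|_q\le Cq$, and $\bQ$ is independent of $\bm\Xi$. Thus
\begin{equation}\label{tail}
\Big\|\sum_{i>l}L_{ii}\Big\|_q\le\frac{Cq}l,\qquad 1\le q\le l/4 .
\end{equation}
So $\bL$ converges in distribution in the trace norm on $\ell^2$.

\emph{The sum $\bS+\bE$.} The matrix $\bE$ is rotation invariant and independent of $\bS$. We may therefore take $\bG=(\bI+\bS)^{-1}$ diagonal, with decreasing entries. By the above, $\bG$ converges in distribution in trace norm to a nonzero limit. Since $\E|E_{ij}|^2\le C$, the matrix $\widehat\bE=\bG^{1/2}\bE\bG^{1/2}$ converges jointly with $\bG$ in Frobenius norm.

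In the limit, $\widehat\bE$ is compact and vanishes on the kernel of $\bG$. So $\bI+\widehat\bE+t\bG\succeq\frac12$ for some finite random $t$. Whenever this operator is positive definite,
$$\lmin(\bS+\bE)+1+t=\big\|\bG^{1/2}(\bI+\widehat\bE+t\bG)^{-1}\bG^{1/2}\big\|^{-1}.$$
The right side is finite and continuous near the limit point. The continuous mapping theorem now proves convergence, and the same formula defines $F_{\beta,\nu}$.

\emph{The tail.} We use the Gaussian smoothing argument of \cite{Ol}. Let $\bT\succ0$, $x\ge2$ and $\bP=x^{-1}(\bS+x)^{-1}$. Then $\|\bP\|\le x^{-2}$. By \eqref{tail} with $l=\lceil x^2\rceil$ and $q=l/4$, we have $\tr\bP\le C$ outside an event of probability $e^{-x^2/4}$. Condition on such an $\bS$. Bernstein's inequality gives $\tr\bP\bE\le1$ outside an event of probability $e^{-x^2/C}$.

As the $\kappa_i$ are positive, $\E\exp(-x\bg^*\bE\bg)\le\exp(Cx^2|\bg|^4)$ for every fixed $\bg$. By Markov's inequality, with probability at least $1-e^{-x^2}$,
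$$\int\exp\big(-x\bg^*\bE\bg-Cx^2|\bg|^4\big)\,\mathcal N(0,\bP)(d\bg)\le e^{x^2}.$$
For a unit vector $\bv$, the relative entropy of $\mathcal N(\bv,\bP)$ with respect to $\mathcal N(0,\bP)$ is at most $\bv^*\bP^{-1}\bv$. Jensen's inequality under $\mathcal N(\bv,\bP)$ gives, for all such $\bv$ at once,
$$-x(\bv^*\bE\bv+\tr\bP\bE)-Cx^2-x\,\bv^*(\bS+x)\bv\le x^2 .$$
Hence $\lmin(\bS+\bE)\ge-Cx$ with probability at least $1-3e^{-x^2/C}$.
\end{proof}

Taking $\bT=\bK$ and $s=m$ proves part (iii) for Gaussian entries, apart from the continuity of $F_{\beta,\nu}$. That is proved in Section 6.2.

\section{Proof of Part (iii) of Theorem \ref{t2}: General distributions}

\subsection{Reduction to a fixed number of columns}

Let $c=\sum\theta_i-m+\frac12-x$, and suppose for now that $c>0$. All estimates below are uniform in such $c$, for $x$ in a bounded set. By \eqref{prof}, Lemma \ref{key} applies to $\bM_0=-\bK^{-1}$, with $J=m$ and a constant value of $N$.

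Fix a large integer $s$. On $\Omega_s$, the matrix $\bM_{m-s}$ has $m-s$ eigenvalues above $(1+\ep_0/2)s/m$. Its other eigenvalues are negative, because it is a perturbation of $\bM_0\prec0$ of rank at most $m-s$. Define
$$\bT=-\frac sm\bM_{m-s}^{-1},\qquad c'=\frac sm\,c,\qquad \Th=\bT(\bI+\bT)^{-1}=\frac sm\bR_{m-s}\Big(\frac sm\Big).$$
Then $\bT\succ-\bI$, and the eigenvalues $\theta_i'$ of $\Th$ lie in $[-C,1)$. Let $\bW$ consist of the last $s$ columns of $\bY$. Computing the inertia of $\left(\begin{smallmatrix}\bM_{m-s}&\bW\\ \bW^*&-c\end{smallmatrix}\right)$ from its two Schur complements gives
\begin{equation}\label{red}
\chi<x\iff\bW^*\bT\bW\succ c' .
\end{equation}

We have $z_s(u)=(s/m)e^u(1+O(1/s))$. By \eqref{sharp}, there is an event $\Omega_s'\subset\Omega_s$, determined by the first $m-s$ columns and of probability at least $1-C/s$, on which
$$\Big|\Big(\tr\frac{z\bT}{\bI+z\bT}-c'z-s\Big)-\Big(\tr\frac{z\bK}{\bI+z\bK}-cz-m\Big)\Big|\le s^{-1/5}$$
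in a fixed disc about $z=1$. Compare Taylor coefficients using \eqref{prof}. As $m,s\to\infty$, uniformly on $\Omega_s'$,
\begin{equation}\label{conv}
\sum_i\theta_i'^2-s\to-\tfrac12,\qquad \sum_i\theta_i'(1-\theta_i')-c'-x\to0,\qquad \nu_{\bT}\to\nu .
\end{equation}
A point $\theta_i'<-1$ would carry $\nu_{\bT}$-mass at least $2$. So for large $s$ and $m$, on $\Omega_s'$,
\begin{equation}\label{facts}
|\theta_i'|\le1,\qquad s-\tfrac34\le\sum_i\theta_i'^2\le s-\tfrac14,\qquad |\dg\Th|+|\dg\Th^2|\le\frac{Cs}{\sqrt m}.
\end{equation}
The last bound comes from Lemma \ref{key}(b) and Cauchy's estimate.

\subsection{Continuity of the limit}

Let $\bY$ be Gaussian. The lowest eigenvector $\bv$ of $\bY^*\bK\bY$ is then uniformly distributed and independent of the eigenvalues, so $|v_m|^2\ge1/m$ with probability bounded below. If in addition $c<\lmin\le c+\delta$, then $(\bY^*\bK\bY-c)^{-1}_{mm}\ge1/(m\delta)$. By the Schur and Woodbury formulas, the reciprocal of this entry is $-\by_m^*\bM_{m-1}^{-1}\by_m-c$. Hence
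$$\PP(c<\lmin\le c+\delta)\le C\,\PP\big(|\by_m^*\bM_{m-1}^{-1}\by_m+c|\le m\delta\big).$$

The matrix $\bM_{m-1}^{-1}$ differs from $-(m/s)\bT$ by rank at most $s-1$. By \eqref{facts}, deleting any $s-1$ eigenvalues of $\bT$ leaves a sum of squares of at least $1/16$. Thus $\|\bM_{m-1}^{-1}\|_F\ge m/(4s)$ on $\Omega_s'$. A Gaussian quadratic polynomial $Q$ satisfies $\PP(|Q|\le t\|Q\|_2)\le C\sqrt t$ \cite{CW}. Therefore, for large $m$,
$$\PP(c<\lmin\le c+\delta)\le C\big(1/s+\sqrt{s\delta}\big).$$
Let $m\to\infty$, then $\delta\to0$, and then $s\to\infty$. Since $\lmin>0$ almost surely, $F_{\beta,\nu}$ has no atoms.

\subsection{Universality}

Return to general $\bY$. Fix $s$, condition on an outcome in $\Omega_s'$, and let $m\to\infty$. Among the eigenvalues $\theta_i'>1/2$ select the $s-1$ largest, or all of them if there are fewer. Let $\bU$ contain their eigenvectors, and split the spectral decomposition as $\bT=\bU\bT_1\bU^*+\bT_2$. By \eqref{facts}, the unselected eigenvalues are at most $(1-1/(4s))^{1/2}$. Hence
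$$\pm(\bT_2-\Th)\preceq C_s\Th^2,\qquad \bT_2^2+\bU\bU^*\preceq C_s\Th^2 .$$
With \eqref{conv} and \eqref{facts}, this shows that $\|\bT_2\|_F$ and $\tr\bT_2-c'$ are bounded, and that
$$|\dg\bT_2|\to0,\qquad \max_i(\bT_2^2+\bU\bU^*)_{ii}\to0 .$$

Up to $o(1)$ in $L^2$, the entries of $(\bU^*\bW,\ \bW^*\bT_2\bW-\tr\bT_2)$ are therefore multilinear polynomials of degree at most two in the entries of $\bW$ and their conjugates. They have bounded variances and vanishing influences. By the invariance principle \cite{MOO}, the Prokhorov distance between the law of this vector and that of its Gaussian version tends to zero. We couple the two so that they differ by $o_P(1)$.

The Gaussian matrix $\bU^*\bW^0$ has bounded size and full row rank. Hence $\bU^*\bW=\bU^*\bW^0(\bI+o_P(1))$. It follows that $\bW^*\bT\bW-c'$ is congruent to $\bW^{0*}\bT\bW^0-c'+o_P(1)$, however large $\bT_1$ is. These errors are uniform on $\Omega_s'$.

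Now let $s\to\infty$. By \eqref{red}, \eqref{conv} and Lemma \ref{gauss}, every limit point of $\PP(\chi<x)$ lies between $F_{\beta,\nu}(x-\delta)$ and $F_{\beta,\nu}(x+\delta)$, for each $\delta>0$. By continuity it equals $F_{\beta,\nu}(x)$.

It remains to consider subsequences with $c\le0$. There we may assume that $\sum\theta_i-m+\frac12\to x_0\le x$. As this quantity bounds $\chi$ from above, $F_{\beta,\nu}(x_0)=1$. The case already proved applies to every $x'<x_0$. Letting $x'\uparrow x_0$ gives $\PP(\chi<x)\to1$. This completes the proof of Theorem \ref{t2}. \qed

\section{Proof of Theorem \ref{t1}}

Put $\Gam=\Sig_2^{-1/2}\Sig_1^{1/2}$ and $\bD=\Gam\bX\bX^*\Gam^*$. Then \eqref{pencil} becomes $\det(\lambda\bY\bY^*-\bD)=0$. We shall apply Theorem \ref{t2} conditionally on $\bX$. For this we must replace
$$\hat\phi(\omega)=\tr\omega(\omega+\bD)^{-1}$$
by a deterministic function.

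The map $\gamma\mapsto\omega=a/\gamma$ is a decreasing bijection from $\{a>0\}$ onto $(0,\infty)$, with $d\log\omega/d\log\gamma=-(a+b)/a$. Write $\bar\phi(\omega)=\phi(\gamma)$ and $\omega_p=a_p/\gamma_p$. The relation
$$\bar\phi/\omega=\sum_i\big(\omega+(n-p+\bar\phi)\ell_i\big)^{-1}$$
is the Marchenko-Pastur equation at $-\omega$ \cite[Chapters 4 and 6]{BS}. So $\bar\phi(\omega)$ is the integral of $\omega/(\omega+t)$ against a positive measure on $t\ge0$. Consequently $\bar\phi(\omega_p(1+u))$ has an expansion of the form \eqref{prof}, with a positive measure $\bar\nu_p$ on $[0,1]$. From \eqref{mono} and \eqref{const},
\begin{equation}\label{bar}
\bar\phi(\omega_p)-m+\tfrac12=\omega_p\bar\phi'(\omega_p)=\rho_p=\frac{\omega_p}{\mu_p},\qquad \bar N:=\bar\nu_p([0,1])=\Big(\frac{a_p}{a_p+b_p}\Big)^3N_p .
\end{equation}
Since $\phi(\gamma_p)\ge m-\frac12$, Condition \ref{c3} gives $\ep n/2\le a_p\le n$ and $b_p\le n$. Hence
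\begin{equation}\label{size}
\bar N\asymp N_p\le Cb_p,\qquad b_p^2\le nN_p .
\end{equation}

\subsection{The contribution of the first sample}

\begin{lem}\label{conc}
Uniformly in $\Sig_1,\Sig_2$ and $\omega\in[\omega_p/2,2\omega_p]$,
$$\E|\hat\phi(\omega)-\bar\phi(\omega)|\le C\sqrt{(b_p+1)/n}.$$
\end{lem}

\begin{proof}
In this range $a$ and $b$ are within a factor $2$ of $a_p$ and $b_p$. Put $\bA=\omega(\Gam^*\Gam)^{-1}$ and $\bG=(\bA+\bX\bX^*)^{-1}$. Let $\bG_l$ be the same inverse without the column $\bx_l$. Then $\hat\phi=\tr\bA\bG$, and
\begin{equation}\label{fix}
\bar\phi=\tr\frac{\bA}{\bA+a},\qquad b=\tr\frac{a\bA}{(\bA+a)^2},\qquad a+\tr\frac a{\bA+a}=n .
\end{equation}

By the last identity, for a small fixed $\delta>0$ the matrix $\bA$ has at most $(1-\ep/8)n$ eigenvalues below $\delta n$. Let $\bU$ contain the eigenvectors of its $\min\{p,\lfloor(1-\ep/8)n\rfloor\}$ smallest eigenvalues. With probability $1-O(n^{-q})$ for all $q$, we have $\|\bX\|^2\le Cn$ and $\bU^*\bX\bX^*\bU\succeq n/C$; see \cite[Theorem 3.12]{KY} and \cite[Lemma 3]{HPZ}. A unit vector is either close to the range of $\bU$ or has a component of fixed size orthogonal to it. In both cases the form $\bA+\bX\bX^*$ is at least $n/C$. So $\|\bG\|\le C/n$ on this event, and $(\bA+a)\bG=\bI+(a-\bX\bX^*)\bG$ is bounded. Hence
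\begin{equation}\label{Gb}
\|\bG\|\le C/n,\qquad \|\bA^{1/2}\bG\|^2\le C/n,\qquad \|\bA^{1/2}\bG\|_F^2\le Cb/n .
\end{equation}

Adding $n^{-10}\bI$ to $\bA$ has a negligible effect on the assertion. Having done so, we may ignore the exceptional events in all the moments below. Put $a'=n/(1+\E\tr\bG)\asymp n$ and $\bG'=(\bA+a')^{-1}$. The bounds \eqref{Gb} hold also for $\bG_l$ and $\bG'$. For $\bB\in\{\bI,\bA\}$ it follows that
$$\|\bG_l\bB\bG_l\|_F+\|\bG_l\bB\bG'\|_F\le Ch_{\bB},\qquad h_{\bI}=n^{-3/2},\quad h_{\bA}=\sqrt{b+1}/n .$$

We have $\tr\bB(\bG_l-\bG)=\bx_l^*\bG_l\bB\bG_l\bx_l/(1+\bx_l^*\bG_l\bx_l)$. By \eqref{quad} and $\|\bG_l\|_F^2\le C/n$, its variance given the other columns is $O(h_{\bB}^2)$. The Efron-Stein inequality gives $\mathrm{Var}(\tr\bB\bG)\le Cnh_{\bB}^2$. In particular $\|\tr\bG_l-\E\tr\bG\|_2\le C/n$.

For the mean, the resolvent identity gives
$$\tr\bB(\bG-\bG')=\sum_{l=1}^n\Big(\frac{\tr\bG\bB\bG'}{1+\E\tr\bG}-\frac{\bx_l^*\bG_l\bB\bG'\bx_l}{1+\bx_l^*\bG_l\bx_l}\Big).$$
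In the second fraction, first replace the two quadratic forms by their conditional means. Then replace $\tr\bG_l$ by $\E\tr\bG$, and finally $\bG_l$ by $\bG$ in the numerator. Each replacement changes the expectation by $O(h_{\bB}/\sqrt n)$. For the first one we use \eqref{quad} and the fact that the linear terms have mean zero. Thus
$$\|\tr\bB(\bG-\bG')\|_2\le C\sqrt n\,h_{\bB}.$$
For $\bB=\bI$, this shows that $a'$ satisfies the last equation in \eqref{fix} up to $O(1)$. The left side of that equation has derivative at least $1$ in $a$, so $a'=a+O(1)$. Therefore $\tr\bA\bG'=\bar\phi+O(b/n)$, and the case $\bB=\bA$ finishes the proof.
\end{proof}

\subsection{Completion of the proof}

For $\delta>0$ let $\bK=(\bD+\delta)^{-1}$. As $\delta\downarrow0$, the eigenvalue $\lmin(\bY^*\bK\bY)$ increases to
$$\varkappa=\inf\{|\bu|^2:\ \Gam\bX\bu=\bY\bv,\ |\bv|=1\}.$$
We take $\delta=\delta_p$ so small that it does not affect any of the limits below. Given $\bX$, we use Theorem \ref{t2} with this $\bK$ and with $\omega=\omega_p$.

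Suppose first that $N_p\to\infty$, and put $\sigma=\bar N^{1/3}$. By Lemma \ref{conc}, $\hat\phi-\bar\phi=O_P(1)$ at $\omega_p$ and at $\omega_p(1\pm1/\sigma)$. Taking second and first differences in \eqref{prof} and using \eqref{bar}, we obtain
$$N=\bar N+O_P(\sigma^2),\qquad \sum_i\theta_i^2=m+O_P(\sigma),\qquad \sum_i\theta_i-m+\tfrac12=\rho_p+O_P(1).$$
The hypotheses of Theorem \ref{t2}(ii) thus hold almost surely along a further subsequence of any subsequence. By dominated convergence,
\begin{equation}\label{lim1}
\frac{\rho_p}{\bar N^{1/3}}(1-\mu_p\varkappa)=\frac{b_p}{N_p^{1/3}}(1-\mu_p\varkappa)\Longrightarrow F_\beta .
\end{equation}

Suppose next that $N_p$ is bounded, and pass to a subsequence with $\bar\nu_p\to\nu$. By Lemma \ref{conc} and \eqref{size}, $(\hat\phi-\bar\phi)(\omega_p(1+u))\to0$ in probability for each $u\in[-\frac12,\frac12]$. The values $u=0,\pm\frac12$ and \eqref{prof} show that these functions form a tight family of analytic functions on $|u|<1$. So all their Taylor coefficients tend to zero in probability. That is,
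$$\nu_m\to\nu,\qquad \sum_i\theta_i^2-m\to-\tfrac12,\qquad \sum_i\theta_i-m+\tfrac12-\rho_p\to0 .$$
Theorem \ref{t2}(iii) now gives
\begin{equation}\label{lim2}
\rho_p(1-\mu_p\varkappa)\Longrightarrow F_{\beta,\nu}.
\end{equation}
The limits in \eqref{lim1} and \eqref{lim2} are continuous laws on $\mathbb R$. Hence $0<\varkappa<\infty$ with probability tending to one.

We now check that $\lambda_1=1/\varkappa$ with probability tending to one. Let $\bW=(\Gam\bX,-\bY)$. By \eqref{quad} and the second moment inequality, a column of $\bW$ lies in a given subspace of codimension $d\ge1$ with probability at most $C/(C+d)$. Reveal the columns one by one. The expected number that fail to raise the rank, before it reaches $p$, is at most $\sum_{d\le p}C/d=O(\log p)$. Since $m+n-p\ge\ep p$, the matrix $\bW$ has rank $p$ with probability tending to one.

In that case let the columns of $\binom{\bV_1}{\bV_2}$ be an orthonormal basis of the kernel of $\bW$. Jacobi's identity for complementary minors gives, for $\lambda\ne0$,
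$$\det(\lambda\bY\bY^*-\bD)=(-1)^n\lambda^m\det(\bW\bW^*)\det(\lambda^{-1}\bV_2^*\bV_2-\bV_1^*\bV_1).$$
If $0<\varkappa<\infty$, then $\bV_1^*\bV_1\succ0$ and the largest root is $1/\varkappa$, as claimed.

Part (ii) follows from \eqref{lim1}, because $b_p/N_p^{1/3}\to\infty$ by \eqref{size}. For part (i), take any sequence of pairs $(\Sig_1,\Sig_2)$. It has a subsequence along which \eqref{lim1} or \eqref{lim2} holds, with the same constants and the same continuous limit for $\lambda_1$ and $\lambda_1^0$. The Kolmogorov distance therefore tends to zero.

The first assertion of part (iii) is \eqref{lim2}. For the second, let $\zeta$ have law $F_{\beta,\nu}$, and pass to a subsequence with $\rho_p\to\rho\in[0,\infty]$. We have $\rho\ge\nu([0,1])\ge1/8$. If $\rho<\infty$, then $\lambda_1/\mu_p$ converges to the positive nondegenerate variable $\rho/(\rho-\zeta)$, whereas $F_\beta$ is supported on the whole line. If $\rho=\infty$, then $\rho_p(\lambda_1/\mu_p-1)$ converges to $\zeta$. This variable has a sub-Gaussian upper tail, whereas $-\log(1-F_\beta(x))\asymp x^{3/2}$ as $x\to\infty$ \cite{RRV}. In both cases the convergence of types theorem excludes the limit $F_\beta$. \qed

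\begin{thebibliography}{99}
\bibitem{AH} ADHIKARI, A. and HUANG, J. (2020). Dyson Brownian motion for general $\beta$ and potential at the edge. \textit{Probab. Theory Related Fields} \textbf{178}, 893--950.
\bibitem{BS} BAI, Z. D. and SILVERSTEIN, J. W. (2010). \textit{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, New York.
\bibitem{BBP} BAIK, J., BEN AROUS, G. and P\'ECH\'E, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \textit{Ann. Probab.} \textbf{33}, 1643--1697.
\bibitem{BPZ} BAO, Z. G., PAN, G. M. and ZHOU, W. (2015). Universality for the largest eigenvalue of sample covariance matrices with general population. \textit{Ann. Statist.} \textbf{43}, 382--421.
\bibitem{CW} CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \textit{Math. Res. Lett.} \textbf{8}, 233--248.
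\bibitem{CL} CHEN, G. and LYU, X. (2026). Tracy-Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.
\bibitem{CM} CHENG, C. and MONTANARI, A. (2024). Dimension free ridge regression. \textit{Ann. Statist.} \textbf{52}, 2879--2912.
\bibitem{DJO} DHARMAWANSA, P., JOHNSTONE, I. M. and ONATSKI, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875.
\bibitem{EK} EL KAROUI, N. (2007). Tracy-Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. \textit{Ann. Probab.} \textbf{35}, 663--714.
\bibitem{FJ} FAN, Z. and JOHNSTONE, I. M. (2022). Tracy-Widom at each edge of real covariance and MANOVA estimators. \textit{Ann. Appl. Probab.} \textbf{32}, 2967--3003.
\bibitem{FS} FELDHEIM, O. N. and SODIN, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. \textit{Geom. Funct. Anal.} \textbf{20}, 88--123.
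\bibitem{HHN} HACHEM, W., HARDY, A. and NAJIM, J. (2016). Large complex correlated Wishart matrices: fluctuations and asymptotic independence at the edges. \textit{Ann. Probab.} \textbf{44}, 2264--2348.
\bibitem{Ha} H\"AGGBLOM, C. E. (2026). Ultra-hard-edge universality under deterministic preconditioning. arXiv:2610.31143.
\bibitem{HPY} HAN, X., PAN, G. M. and YANG, Q. (2018). A unified matrix model including both CCA and F matrices in multivariate analysis: the largest eigenvalue and its applications. \textit{Bernoulli} \textbf{24}, 3447--3468.
\bibitem{HPZ} HAN, X., PAN, G. M. and ZHANG, B. (2015). The Tracy-Widom law for the largest eigenvalue of F type matrix. arXiv:1506.00089.
\bibitem{HL} HUANG, J. and LANDON, B. (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \textit{Probab. Theory Related Fields} \textbf{175}, 209--253.
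\bibitem{HXX} HUANG, J., XU, S. and XU, Y. (2026). Dynamical edge universality and the Airy$_\beta$ line ensemble. arXiv:2611.25364.
\bibitem{HZ} HUANG, J. and ZHANG, L. (2024). A convergence framework for Airy$_\beta$ line ensemble via pole evolution. arXiv:2411.10586. Theorem 1.15 is restated as Theorem 2.1 of \cite{HXX}.
\bibitem{JS} JACOD, J. and SHIRYAEV, A. N. (2003). \textit{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin.
\bibitem{J01} JOHNSTONE, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \textit{Ann. Statist.} \textbf{29}, 295--327.
\bibitem{J08} JOHNSTONE, I. M. (2008). Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy-Widom limits and rates of convergence. \textit{Ann. Statist.} \textbf{36}, 2638--2716.
\bibitem{KY} KNOWLES, A. and YIN, J. (2017). Anisotropic local laws for random matrices. \textit{Probab. Theory Related Fields} \textbf{169}, 257--352.
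\bibitem{LS} LEE, J. O. and SCHNELLI, K. (2016). Tracy-Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. \textit{Ann. Appl. Probab.} \textbf{26}, 3786--3839.
\bibitem{MYZ} MA, Y., YU, L. and ZHOU, W. (2026). Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy-Widom fluctuations at a random edge. arXiv:2612.24223.
\bibitem{MOO} MOSSEL, E., O'DONNELL, R. and OLESZKIEWICZ, K. (2010). Noise stability of functions with low influences: invariance and optimality. \textit{Ann. of Math.} \textbf{171}, 295--341.
\bibitem{Ol} OLIVEIRA, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \textit{Probab. Theory Related Fields} \textbf{166}, 1175--1194.
\bibitem{OV} OLSHANSKI, G. and VERSHIK, A. (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. \textit{Amer. Math. Soc. Transl. Ser. 2} \textbf{175}, 137--175.
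\bibitem{RR} RAM\'IREZ, J. A. and RIDER, B. (2009). Diffusion at the random matrix hard edge. \textit{Comm. Math. Phys.} \textbf{288}, 887--906.
\bibitem{RRV} RAM\'IREZ, J. A., RIDER, B. and VIR\'AG, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. \textit{J. Amer. Math. Soc.} \textbf{24}, 919--944.
\bibitem{SV} SRIVASTAVA, N. and VERSHYNIN, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \textit{Ann. Probab.} \textbf{41}, 3081--3111.
\bibitem{TV} TAO, T. and VU, V. (2010). Random matrices: the distribution of the smallest singular values. \textit{Geom. Funct. Anal.} \textbf{20}, 260--297.
\bibitem{TW94} TRACY, C. A. and WIDOM, H. (1994). Level-spacing distributions and the Airy kernel. \textit{Comm. Math. Phys.} \textbf{159}, 151--174.
\bibitem{TW96} TRACY, C. A. and WIDOM, H. (1996). On orthogonal and symplectic matrix ensembles. \textit{Comm. Math. Phys.} \textbf{177}, 727--754.
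\bibitem{NL} Tracy-Widom-Airy statistics at each spectral edge for sample covariance matrices with non-linear data (2026). arXiv:2612.21535.
\bibitem{WY} WANG, Q. and YAO, J. (2017). Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. \textit{Ann. Statist.} \textbf{45}, 415--460.
\end{thebibliography}
\end{document}
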